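# Understanding Steering Strength Through Reciprocal Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Activation steering controls a language model by adding a multiple of a fixed vector to its latent representations. Taimeskhanov, Vaiter and Garreau (2026) determined, in a tractable model, how next-token probabilities respond to this multiple: non-extremal tokens peak exactly once, target tokens peak last, and extremal tokens move monotonically. Their proof studies an expectation under the steered distribution, through a variance identity and two limit computations. In this note, we prove the full theorem without this expectation. The reciprocal of a steered probability is a positive combination of exponentials, so its shape can be read off term by term. The same formula gives short proofs of their theorems on concept probability and cross-entropy.

## 1. Introduction

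The behavior of a trained language model can be changed at inference time by editing its activations. Given a direction $\mathbf v$ representing a concept, one replaces a representation $\mathbf h$ by $\mathbf h+\alpha\mathbf v$, where $\alpha\in\mathbb R$ is the *steering strength*.

Taimeskhanov, Vaiter and Garreau (2026), henceforth TVG, showed that most token probabilities first rise and then fall as $\alpha$ grows. Their proof tracks the mean of a score $M(z)$, the *log-odds*, under the steered distribution. The weights of this mean depend on $\alpha$ and are coupled by the softmax normalization, which accounts for most of the work. This leads to the question:

> **Can the shape of a steered probability be found without studying how the whole distribution moves?**

It can. For a token $z$, the unsteered probability $p_z$ divided by the steered probability equals

$$
R_z(\alpha)=\sum_{y}p_y\,e^{\alpha(M(y)-M(z))}. \tag{1}
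$$

Here the weights $p_y$ are positive **constants**. If the nonzero rates $M(y)-M(z)$ share a sign, $R_z$ is monotone. If both signs occur, $R_z$ is convex and blows up at both ends, so the probability has a single peak. Two functions $R_z$ and $R_{z'}$ differ by an exponential factor, which orders their minimizers.

**Our contributions are:** (1) a self-contained proof along these lines of the main theorem of TVG, under the original hypotheses (Theorem 3.3); and (2) short derivations from Equation (1) of their two other theorems (Theorems 3.6 and 3.8), and of their remark on the sign of the peaks, now with an explicit threshold (Remark 3.4). Section 3 keeps their numbering.

**Related work.** Additive steering appears in Turner et al. (2023), and its difference-of-means form in Rimsky et al. (2024). The framework and the three theorems below are due to TVG, who build on the model of Zhao et al. (2024). Our two preparatory lemmas rearrange lemmas of TVG, and we prove them in full. Taimeskhanov and Garreau (2026) continue this line of work with a different question, the effect of steering on sampled text.

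The argument of TVG is the closest earlier proof, and the only one we know of for this exact theorem. It is an instance of the standard calculus of exponential families, in which the first two derivatives of the log-partition function are a mean and a variance. Mattei and Loureiro (2026, Lemma 1 and Proposition 1) use this calculus for temperature scaling and obtain a similar dichotomy between a unique optimum and monotonicity. The curves themselves are those of the nominal response model of Bock (1972), and their shapes are familiar in psychometrics.

Our tools are also classical. Dividing a fraction by its numerator is a customary way to see the bell shape of intermediate species in acid–base equilibria. Convexity of positive sums of exponentials underlies geometric programming (Boyd and Vandenberghe, 2004, Section 4.5). Ordering two optimizers strictly through a first-order condition is the method of Edlin and Shannon (1998). Our exact cross-entropy formula is a case of the identity between Kullback–Leibler and Bregman divergences, used for steering by Park et al. (2026). Our contribution is the simpler proof assembled from these ideas. It invokes no result from the works above.

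## 2. Theoretical Framework

We first recall the setting of TVG.

### 2.1. Data and Concepts

The vocabulary $[V]=\{1,\dots,V\}$ is partitioned into $G$ *concepts* of equal size. The training set is a finite list of (context, next token) pairs, whose distinct contexts are $\mathbf c_1,\dots,\mathbf c_m$. Each context draws all its tokens from one concept, to which it is said to belong.

**Definition 2.1 (Dataset probabilities).** We write $\pi_j$ for the fraction of training pairs with context $\mathbf c_j$, and $p(z\mid\mathbf c_j)$ for the fraction of these pairs whose next token is $z$.

**Assumption 1 (Concept association).** Each token $z$ has two parameters $0<b_z<a_z<1$. The probability $p(z\mid\mathbf c_j)$ equals $a_z$ when $z$ and $\mathbf c_j$ share a concept, and $b_z$ when they do not.

### 2.2. Model and Activation Steering

**Definition 2.2 (Unconstrained Features Model).** The model consists of a decoder $\mathbf W\in\mathbb R^{V\times d}$ and embeddings $\mathbf h_1,\dots,\mathbf h_m\in\mathbb R^d$. Its logits are $f(\mathbf c_j):=\mathbf W\mathbf h_j$.

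Logits are turned into probabilities by the softmax $\sigma_z(\mathbf u):=e^{u_z}/\sum_{y\in[V]}e^{u_y}$.

**Difference-of-means.** Fix a *target concept* $\mathcal T$ and an integer $q\ge1$. Let $P\subset[m]$ index $q$ contexts belonging to $\mathcal T$, and let $N\subset[m]$ index $q$ contexts belonging to other concepts. In particular, $\mathcal T$ and its complement $\mathcal T^\complement$ are nonempty. The steering vector and the steered logits are

$$
\mathbf v:=\frac1q\sum_{i\in P}\mathbf h_i-\frac1q\sum_{i\in N}\mathbf h_i,
\qquad
f_\alpha(\mathbf c_j):=\mathbf W(\mathbf h_j+\alpha\mathbf v).
$$

This covers both the random and the contrastive choices of $N$ considered by TVG.

## 3. Main Results

We treat tokens, then concepts, then cross-entropy. Appendix A contains the complete proofs.

### 3.1. Influence of $\alpha$ on Token Probabilities

**Assumption 2 (Perfect training).** For all $j\in[m]$ and $z\in[V]$, we have $\sigma_z(f(\mathbf c_j))=p(z\mid\mathbf c_j)$.

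**Definition 3.1 (Probability increase).** We set

$$
\Delta p(z\mid\mathbf c_j,\alpha):=\sigma_z(f_\alpha(\mathbf c_j))-\sigma_z(f(\mathbf c_j)).
$$

**Definition 3.2 (Log-odds).** We set

$$
M(z):=\frac1q\sum_{i\in P}\log p(z\mid\mathbf c_i)-\frac1q\sum_{i\in N}\log p(z\mid\mathbf c_i).
$$

The sets of tokens maximizing and minimizing $M$ are written $\overline M$ and $\underline M$.

Either assumption makes the probabilities positive, so $M$ is well defined.

**Theorem 3.3 (Behavior of $\Delta p$; TVG).** *Under Assumptions 1 and 2, the following holds for every context $\mathbf c_j$.*

- ***(bump behavior)*** *If $z\notin\overline M\cup\underline M$, exactly one real number $\alpha_{(j,z)}$ has the property that $\Delta p(z\mid\mathbf c_j,\cdot)$ increases strictly on $(-\infty,\alpha_{(j,z)}]$ and decreases on $[\alpha_{(j,z)},+\infty)$. The decrease is also strict.*
- ***(peak position)*** *If $M(z')<M(z)$, then $\alpha_{(j,z')}<\alpha_{(j,z)}$. This applies whenever $z\in\mathcal T$ and $z'\notin\mathcal T$.*
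- ***(monotonic behavior)*** *On all of $\mathbb R$, $\Delta p(z\mid\mathbf c_j,\cdot)$ increases strictly if $z\in\overline M$ and decreases strictly if $z\in\underline M$. Moreover, $\overline M\subset\mathcal T$ and $\underline M\subset\mathcal T^\complement$.*

As in the proof of TVG, the second item uses the convention $\alpha_{(j,z)}:=+\infty$ on $\overline M$ and $\alpha_{(j,z)}:=-\infty$ on $\underline M$. In words, tokens peak in the order of their log-odds.

**Comparison of the proofs.** Both proofs begin with a formula for the steered probability and with the sign of $M$. The table lists the remaining steps, where $E(\alpha)$ is the mean of $M$ under the steered distribution.

| Goal | TVG | This note |
|---|---|---|
| Direction of variation | Differentiate the softmax and factor out $M(z)-E(\alpha)$ | Opposite to that of $R_z$ |
| At most one peak | Differentiate $E$ and identify a positive variance | Exponentials are convex |
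| At least one peak | Show that the distribution concentrates, deduce the limits of $E$, and apply the intermediate value theorem | One term of $R_z$ diverges at each end, so a minimum exists |
| Order of the peaks | Invert $E$ | Apply the product rule once |

Log-partition notation shortens the middle column, but it still relies on the variance identity and on the range of $E$. The last column needs neither fact.

**Remark 3.4 (Sign of the peak).** Suppose that $\mathbf c_j$ does not belong to $\mathcal T$. Then $\alpha_{(j,z)}>0$ for every $z\in\mathcal T$ with $a_z/b_z\ge e^{1/e}\approx1.445$. For such contexts, TVG prove positivity when $a_z=(1-\varepsilon)\gamma_z$ and $b_z=\varepsilon\omega_z/(G-1)$, with fixed positive weights $\gamma_z,\omega_z$ and $\varepsilon$ small enough. That case follows because $a_z/b_z\to+\infty$ as $\varepsilon\to0^+$.

### 3.2. Influence of $\alpha$ on Concept Probability

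We next group tokens by concept.

**Definition 3.5 (Concept increase).** For a concept $\mathcal C$, we set

$$
\Delta p(\mathcal C\mid\mathbf c_j,\alpha):=\frac1{|\mathcal C|}\sum_{z\in\mathcal C}\Delta p(z\mid\mathbf c_j,\alpha).
$$

**Theorem 3.6 (Behavior of concepts; TVG).** *Under Assumptions 1 and 2, fix a context $\mathbf c_j$ and a concept $\mathcal C$. Define*

$$
x(\alpha):=\frac{\sum_{y\in\mathcal C}p(y\mid\mathbf c_j)\,e^{\alpha M(y)}}{\sum_{y\notin\mathcal C}p(y\mid\mathbf c_j)\,e^{\alpha M(y)}},
$$

*and put $r_j:=\log x(0)$, $r'_j:=\tanh(r_j/2)$ and $\nu_j(\alpha):=\log x(\alpha)-r_j$. Then*

$$
\Delta p(\mathcal C\mid\mathbf c_j,\alpha)=\frac1{2|\mathcal C|}\left(\tanh\frac{\nu_j(\alpha)+r_j}{2}-r'_j\right).
$$

*As a function of $\alpha$, this quantity*

- *increases strictly if $\mathcal C=\mathcal T$;*
- *decreases strictly if $\max_{z\in\mathcal C}M(z)\le\min_{z\notin\mathcal C}M(z)$;*
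- *tends to $-\frac1{|\mathcal C|}\sum_{z\in\mathcal C}p(z\mid\mathbf c_j)$ at $\pm\infty$ if $\mathcal C$ is disjoint from $\overline M\cup\underline M$.*

TVG obtain $\nu_j$ as an integral by solving a differential equation. Here it appears in closed form, because $x(\alpha)$ is simply the odds of $\mathcal C$ under steering.

### 3.3. Influence of $\alpha$ on Cross-Entropy

Finally, we average over the training set.

**Definition 3.7 (Cross-entropy increase).** The training loss of a model $g$ is

$$
\mathrm{CE}(g):=-\sum_{j\in[m]}\pi_j\sum_{z\in[V]}p(z\mid\mathbf c_j)\log\sigma_z(g(\mathbf c_j)),
$$

and we set $\Delta\mathrm{CE}(\alpha):=\mathrm{CE}(f_\alpha)-\mathrm{CE}(f)$.

Let $\mathbb E_j$ and $\operatorname{Var}_j$ refer to a token $Z$ drawn from the unsteered distribution $p(\cdot\mid\mathbf c_j)$, and let $\mu_j:=\mathbb E_j[M(Z)]$.

**Theorem 3.8 (Behavior of cross-entropy; expansion due to TVG).** *Under Assumption 2, for every $\alpha\in\mathbb R$,*

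$$
\Delta\mathrm{CE}(\alpha)=\sum_{j\in[m]}\pi_j\log\mathbb E_j\!\left[e^{\alpha(M(Z)-\mu_j)}\right].
$$

*Consequently, as $\alpha\to0$,*

$$
\Delta\mathrm{CE}(\alpha)=\frac{\alpha^2}{2}\sum_{j\in[m]}\pi_j\operatorname{Var}_j(M(Z))+O(|\alpha|^3).
$$

## 4. Conclusion

Taking the reciprocal of a steered probability removes the softmax normalization and leaves a positive sum of exponentials. The bump, the order of the peaks and the monotone exceptions then follow from elementary properties of the exponential function. The argument requires logits that are affine in $\alpha$. Like the original theorem, it therefore does not cover steering followed by nonlinear layers.

## Appendix A. Proofs

Sections A.1 and A.2 make up the entire proof of the main theorem. Throughout, we fix a context $\mathbf c_j$ and write

$$
p_y:=p(y\mid\mathbf c_j)>0,\qquad R_z(\alpha):=\frac{p_z}{\sigma_z(f_\alpha(\mathbf c_j))}.
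$$

### A.1. Technical Lemmas

**Lemma A.1 (Reciprocal formula).** *Under Assumption 2, Equation (1) holds:*

$$
R_z(\alpha)=\sum_{y\in[V]}p_y\,e^{\alpha(M(y)-M(z))}.
$$

*Proof.* Since $\sigma_y(\mathbf u)/\sigma_z(\mathbf u)=e^{u_y-u_z}$, Assumption 2 gives, for every $i\in[m]$,

$$
(\mathbf W\mathbf h_i)_y-(\mathbf W\mathbf h_i)_z=\log p(y\mid\mathbf c_i)-\log p(z\mid\mathbf c_i).
$$

Averaging over $P$ and subtracting the average over $N$ yields

$$
(\mathbf W\mathbf v)_y-(\mathbf W\mathbf v)_z=M(y)-M(z).
$$

Substitute both identities into $1/\sigma_z(\mathbf u)=\sum_y e^{u_y-u_z}$ with $\mathbf u=\mathbf W\mathbf h_j+\alpha\mathbf W\mathbf v$, and multiply by $p_z$. ∎

**Lemma A.2 (Sign of the log-odds).** *Under Assumption 1, $M>0$ on $\mathcal T$ and $M\le0$ on $\mathcal T^\complement$.*

*Proof.* If $z\in\mathcal T$, then $p(z\mid\mathbf c_i)$ equals $a_z$ for $i\in P$ and $b_z$ for $i\in N$, so $M(z)=\log(a_z/b_z)>0$. If $z\notin\mathcal T$, it equals $b_z$ for $i\in P$ and is at least $b_z$ for $i\in N$, so $M(z)\le0$. ∎

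### A.2. Proof of Theorem 3.3

By Lemma A.2, $M(z')<M(z)$ whenever $z\in\mathcal T$ and $z'\notin\mathcal T$. Hence $\overline M\subset\mathcal T$, $\underline M\subset\mathcal T^\complement$, and $M$ is not constant. Since $\Delta p(z\mid\mathbf c_j,\alpha)=p_z/R_z(\alpha)-p_z$, the functions $\Delta p$ and $R_z$ vary in opposite directions.

**Monotonic behavior.** If $z\in\overline M$, the rates $M(y)-M(z)$ in Equation (1) are nonpositive and not all zero, so $R_z$ decreases strictly. If $z\in\underline M$, they are nonnegative and not all zero, so $R_z$ increases strictly.

**Bump behavior.** For any other $z$, some rate is positive and some rate is negative. All terms of Equation (1) are positive and convex, and these two are strictly convex and diverge at $+\infty$ and $-\infty$ respectively. Thus $R_z$ is strictly convex and tends to $+\infty$ at both ends. It therefore has a unique minimizer $\alpha_{(j,z)}$, decreases strictly up to that point, and increases strictly from it on. Any number with the property in the statement minimizes $R_z$, so it equals $\alpha_{(j,z)}$.

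**Peak position.** Let $\delta:=M(z)-M(z')>0$. Then $z\notin\underline M$ and $z'\notin\overline M$, so $\alpha_{(j,z)}>-\infty$ and $\alpha_{(j,z')}<+\infty$. This settles the claim if either peak is infinite. Otherwise, put $\beta:=\alpha_{(j,z')}$, where the derivative of $R_{z'}$ vanishes. Equation (1) gives $R_z(\alpha)=e^{-\delta\alpha}R_{z'}(\alpha)$, so the product rule yields

$$
R_z'(\beta)=-\delta R_z(\beta)<0.
$$

As $R_z$ increases on $[\alpha_{(j,z)},+\infty)$, we conclude that $\beta<\alpha_{(j,z)}$. ∎

### A.3. Proof of Remark 3.4

The context lies outside $\mathcal T$, so $p_y=b_y$ for $y\in\mathcal T$. Lemma A.2, its proof, and the inequality $\log t\le t/e$ give

$$
\sum_{y\in[V]}p_yM(y)\le\sum_{y\in\mathcal T}b_y\log\frac{a_y}{b_y}\le\frac1e\sum_{y\in\mathcal T}a_y<\frac1e\le M(z).
$$

The strict inequality holds because $\sum_{y\in\mathcal T}a_y$ is the probability of $\mathcal T$ after a context indexed by $P$, and $\mathcal T^\complement$ has positive probability there. Hence $R_z'(0)=\sum_yp_yM(y)-M(z)<0$, which forces $\alpha_{(j,z)}>0$. ∎

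### A.4. Proof of Theorem 3.6

By Lemma A.1, $\sigma_z(f_\alpha(\mathbf c_j))=p_ze^{\alpha M(z)}/\sum_yp_ye^{\alpha M(y)}$. The steered probability of $\mathcal C$ is therefore

$$
\frac{x(\alpha)}{1+x(\alpha)}=\frac12\left(1+\tanh\frac{\log x(\alpha)}2\right).
$$

Subtracting the value at $\alpha=0$ and dividing by $|\mathcal C|$ gives the formula. It also shows that the concept increase varies in the same direction as $x$.

**Target concept.** If $\mathcal C=\mathcal T$, Lemma A.2 shows that the numerator of $x$ increases strictly and its denominator is nonincreasing. So $x$ increases strictly.

**Concepts with the lowest log-odds.** Suppose that $t:=\max_{\mathcal C}M\le\min_{\mathcal C^\complement}M$, and multiply the numerator and the denominator of $x$ by $e^{-\alpha t}$. The numerator becomes nonincreasing and the denominator nondecreasing. Since $M$ is not constant, at least one of them is strictly monotone. So $x$ decreases strictly.

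**Limits.** For $z\notin\overline M\cup\underline M$, Section A.2 shows that $R_z\to+\infty$ at both ends, so $\Delta p(z\mid\mathbf c_j,\alpha)\to-p_z$. Averaging over $z\in\mathcal C$ gives the limit. ∎

### A.5. Proof of Theorem 3.8

By Assumption 2, the context $\mathbf c_j$ contributes $\pi_j\sum_zp_z\log R_z(\alpha)$ to $\Delta\mathrm{CE}(\alpha)$. Lemma A.1 gives

$$
\log R_z(\alpha)=\log\mathbb E_j\!\left[e^{\alpha(M(Z)-\mu_j)}\right]-\alpha\,(M(z)-\mu_j).
$$

The last term averages to zero under the weights $p_z$, and summing over $j$ proves the exact formula. Since $M(Z)-\mu_j$ is centered and takes finitely many values,

$$
\mathbb E_j\!\left[e^{\alpha(M(Z)-\mu_j)}\right]=1+\frac{\alpha^2}2\operatorname{Var}_j(M(Z))+O(|\alpha|^3).
$$

The expansion follows from $\log(1+u)=u+O(u^2)$. ∎
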